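# Affine Feedback Equilibria of Chance-constrained Linear Quadratic Gaussian Games: Existence, Safe Computation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear quadratic stochastic games in which agents use affine feedback and share a convex, bounded constraint on the closed-loop trajectory. The main example is a family of Gaussian half-space chance constraints, evaluated with the true closed-loop covariance. We prove that, under partially nested information, a feedback generalized Nash equilibrium exists whenever the constraint is feasible. No monotonicity, Slater condition or Riccati solvability is needed. Among information patterns with perfect recall, only the partially nested ones give this guarantee for all bounded convex constraints. For state feedback, nondegenerate noise and half-space chance constraints, the equilibrium can be chosen memoryless. If these constraints are strictly feasible, a randomized interior path converges to such an equilibrium with probability one, and every policy on the path is safe. Approximating an equilibrium is PPAD-hard, even for two agents with decoupled dynamics and costs.

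## I. Introduction

Robots that share a road or a warehouse floor keep their distance by reacting to one another. These reactions change the covariance of the state, and with it the probability of a collision. They also change incentives, since a robot that expects its neighbor to swerve can swerve less. This paper asks when an equilibrium that accounts for both effects exists, and how to reach it through safe policies.

The usual solution concept under shared constraints is the generalized Nash equilibrium (GNE). For static convex games, Rosen [2] proved that a GNE exists whenever the shared feasible set is nonempty, compact and convex. This theory applies to convex open-loop formulations of dynamic games [3]. It also applies when a deviation is evaluated against fixed input signals of the other agents, as in the system-level formulation of [4].

It does not apply when the other agents keep their *policies* and react to the deviation. The trajectory is a polynomial in the feedback gains, so neither the costs nor the feasible set need be convex in the gains. Classical results assume that coupled Riccati equations are solvable [5], and constrained deterministic games have been treated through optimality conditions [6], [7]. The standard existence theorem for constrained Markov games assumes that each agent can strictly satisfy its constraints against every policy of the others [8]. Jordan and Kamgarpour [9] avoid this assumption, but require convexity in each agent's strategy and a constraint qualification for each agent separately. Both can fail here.

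For a single decision maker or a team, a change of variables restores convexity when information is partially nested [10], [11]. Gaussian half-space chance constraints then become convex as well [12]. This idea has been extended to two-team zero-sum games [13]. The obstacle in a general-sum game is that the new variables do not preserve unilateral deviations: one agent's policy affects every agent's closed-loop input.

Chance-constrained feedback games were solved numerically in [14]. Ren, Salizzoni, Gürsoy and Kamgarpour [1] sought convergence and safety guarantees in the linear quadratic Gaussian (LQG) case. They fix the covariance in advance, assume strong duality against every policy of the opponents, and run dual ascent on a shared multiplier. They leave open weaker assumptions, safety after finitely many iterations, non-Gaussian noise and partial information. Section IV shows that their safety and convergence statements both fail in general.

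We keep the dependence of the covariance on the policy. The contributions are as follows.

- We extend Rosen's theorem to affine feedback policies. For bounded convex shared constraints and partially nested information, a feedback GNE exists if and only if a feasible policy exists. Every other information pattern with perfect recall admits a counterexample (Theorem 1).
- For state feedback with nondegenerate noise and bounded half-space chance constraints, we obtain a memoryless equilibrium. Under strict feasibility, we give an algorithm that reaches any prescribed accuracy with probability one and whose iterates are all safe (Theorem 2).
- We prove that the problem is PPAD-hard for two agents that are coupled only through chance constraints (Theorem 3).

The main new tool is Lemma 3. In the convex variables, the deviations of different agents lie in complementary subspaces that move with the policy. Projecting along these subspaces gives one variational inequality whose solutions are feedback equilibria.

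*Notations:* We write $[n]=\{1,\dots,n\}$ and $[n]^-=\{0,\dots,n-1\}$, and $\|x\|_P^2=x^\top Px$. The standard normal distribution function is $\Psi$. The space $L^2$ of square-integrable random vectors has inner product $\langle u,z\rangle=\mathbb E[u^\top z]$.

## II. Problem Formulation

Consider $N$ agents and the system
$$x_{t+1}=A_tx_t+\sum_{i=1}^N B_t^iu_t^i+w_t,\qquad t\in[T]^- . \tag{1}$$
Write $B_t=[B_t^1,\dots,B_t^N]$. There are finitely many sensor readings $y_s=C_sx_{t(s)}+v_s$, where $t(s)$ is the time of reading $s$. The vector $\xi=(x_0,w,v)$ is square integrable and otherwise arbitrary. Stacking the signals gives
$$y=\bar y+Gu,$$
where $\bar y$ collects the readings under zero input and $G$ is strictly causal.

A *decision* is a pair $a=(i,t)$, with input $u_a=u_t^i$. An *information pattern* specifies two families of sets:

- for each decision $a=(i,t)$, the set $\mathcal I_a$ of readings that it may use, all with $t(s)\le t$;
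- for each reading $s$, the set $\mathcal A_s$ of decisions that may affect it, all earlier than $t(s)$.

A game has this pattern if $G_{sa}=0$ for $a\notin\mathcal A_s$. The pattern does not restrict the dimensions of the signals. To include offsets, we add a reading that equals $1$, is available to every decision, and is affected by none.

The pattern has *perfect recall* if $\mathcal I_{(i,t)}\subseteq\mathcal I_{(i,t+1)}$ for all $i,t$. It is *partially nested* [10] if
$$a\in\mathcal A_s\ \text{ and }\ s\in\mathcal I_b\quad\Longrightarrow\quad \mathcal I_a\subseteq\mathcal I_b. \tag{2}$$
Examples are full observation of the state history, and private sensors whose readings are shared after one step. Another is a platoon of decoupled vehicles, each observing its own history and those of all vehicles ahead.

An *affine policy* is $u=Ky$, where $K$ lies in the space $\mathcal K$ of matrices with $K_{as}=0$ for $s\notin\mathcal I_a$. Each agent chooses the rows of its own decisions. Since $KG$ is nilpotent, the closed-loop input is
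$$u(K)=(I-KG)^{-1}K\bar y .$$
Agent $i$ minimizes
$$\mathcal J^i(u)=\mathbb E\sum_{t=0}^{T-1}\Big(\|x_{t+1}-r^i_{t+1}\|^2_{Q^i_{t+1}}+\|u_t^i\|^2_{R_t^i}\Big), \tag{3}$$
with references $r_t^i$ and weights $Q_t^i\succeq0$, $R_t^i\succ0$. The state is affine in the random vector $u$, so $\mathcal J^i$ is a convex quadratic function on $L^2$.

The agents share a constraint set $\mathcal C\subseteq L^2$. A policy is *feasible* if $u(K)\in\mathcal C$.

**Definition 1.** A feasible policy $K$ is a *feedback $\delta$-GNE* if
$$\mathcal J^i(u(K))\le\mathcal J^i(u(K'))+\delta$$
for every agent $i$ and every feasible $K'\in\mathcal K$ that differs from $K$ only in the rows of $i$. For $\delta=0$ it is a *feedback GNE*.

**Assumption 1.** The set $\mathcal C$ is closed and convex, and the inputs of feasible policies are bounded in $L^2$.

### A. Exact reformulation of the chance constraints

Lane and speed limits are half-space constraints. As in [1], collision avoidance is enforced by a separating half-space for each pair of agents and each time. This gives
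$$\mathbb P\big(l_k^\top x_{t_k}\le c_k\big)\ge1-\epsilon_k,\qquad k\in[M], \tag{4}$$
with $l_k\ne0$, $t_k\in[T]$ and $\epsilon_k\in(0,\tfrac12)$. By the union bound, the whole trajectory is then safe with probability at least $1-\sum_k\epsilon_k$. For constants $\kappa_k>0$, define
$$g_k(u)=\mathbb E[l_k^\top x_{t_k}]+\kappa_k\sqrt{\operatorname{Var}(l_k^\top x_{t_k})}-c_k. \tag{5}$$

**Lemma 1.**

(i) If $\xi$ is Gaussian and $\kappa_k=\Psi^{-1}(1-\epsilon_k)$, an affine policy satisfies (4) if and only if $g\le0$.

(ii) If $\kappa_k=\sqrt{(1-\epsilon_k)/\epsilon_k}$, then $g\le0$ implies (4) for any distribution of $\xi$.

(iii) The set $\mathcal C=\{g\le0\}$ is closed and convex. Assumption 1 holds if (4) bounds every coordinate of $x_1,\dots,x_T$ from both sides and every $B_t$ has full column rank.

The proof is in Appendix A.

## III. Solving the Constrained LQG Games

We first settle existence. We then give the algorithm and the complexity lower bound.

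### A. Existence of a feedback GNE

Define
$$\mathcal U=\{Y\bar y:Y\in\mathcal K\},\qquad \mathcal D=\mathcal C\cap\mathcal U.$$
The space $\mathcal U\subset L^2$ has finite dimension. The next lemma is the change of variables of [11], proved for completeness in Appendix A.

**Lemma 2.** Under (2), the set of closed-loop inputs of affine policies is $\mathcal U$. There is a continuous map $z\mapsto K_z$ from $\mathcal U$ to $\mathcal K$ with $u(K_z)=z$.

Under (2) and Assumption 1, the feasible inputs therefore form the compact convex set $\mathcal D$. It remains to express unilateral deviations in these variables.

Let $\Pi_i$ be the coordinate projection onto the inputs of agent $i$, and define
$$P_i(K)=(I-KG)^{-1}\,\Pi_i\,(I-KG),\qquad F(K)=\sum_{i=1}^N P_i(K)^\top\nabla\mathcal J^i(u(K)), \tag{6}$$
$$\operatorname{gap}(K)=\max_{z\in\mathcal D}\ \langle F(K),\,u(K)-z\rangle . \tag{7}$$
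The matrices $P_i(K)$ are oblique projections that sum to the identity. Given a change of the joint input, $P_i(K)$ extracts the part initiated by agent $i$, together with all reactions to it.

**Lemma 3.** Under (2) and Assumption 1, every feasible policy $K$ is a feedback $\operatorname{gap}(K)$-GNE.

*Proof.* Let $K'$ be a feasible deviation of agent $i$, with input $u'$ and readings $y'=\bar y+Gu'$. Let $u=u(K)$. Then
$$(I-KG)u=K\bar y,\qquad (I-KG)u'=K'y'-K(y'-\bar y).$$
Subtracting gives $(I-KG)(u'-u)=(K'-K)y'$, which vanishes outside the rows of agent $i$. Hence $P_i(K)(u'-u)=u'-u$, and $P_j(K)(u'-u)=0$ for $j\ne i$. Since $\mathcal J^i$ is convex and $u'\in\mathcal D$,
$$\mathcal J^i(u)-\mathcal J^i(u')\le\langle\nabla\mathcal J^i(u),u-u'\rangle=\langle F(K),u-u'\rangle\le\operatorname{gap}(K).\qquad\blacksquare$$

**Theorem 1.**

(a) Suppose that the pattern is partially nested and Assumption 1 holds. Then a feedback GNE exists if and only if a feasible affine policy exists.

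(b) Suppose that the pattern has perfect recall and is not partially nested. Then some game with this pattern, Gaussian $\xi$ and strictly feasible mean-square constraints satisfies Assumption 1 but has no feedback GNE.

*Proof.* (a) An equilibrium is feasible by definition. Conversely, suppose $\mathcal D\ne\emptyset$. By Lemma 2, the map
$$z\mapsto\operatorname{proj}_{\mathcal D}\big(z-F(K_z)\big)$$
is a continuous self-map of $\mathcal D$. By Brouwer's theorem it has a fixed point $z^*$. As in [16], the projection inequality gives $\langle F(K_{z^*}),z^*-z\rangle\le0$ for all $z\in\mathcal D$. Thus $K_{z^*}$ is feasible and has zero gap, and Lemma 3 applies.

(b) Since (2) fails, there are decisions $a,b$ and readings $s,s'$ with
$$a\in\mathcal A_s,\qquad s\in\mathcal I_b,\qquad s'\in\mathcal I_a\setminus\mathcal I_b .$$
Decision $a$ precedes $b$, so by perfect recall they belong to different agents, say 1 and 2. Causality gives $s\notin\mathcal I_a$.

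*The game.* Let $\zeta\sim\mathcal N(0,I_2)$ and $v\sim\mathcal N(0,1)$ be independent, and let $u_a\in\mathbb R$ and $u_b\in\mathbb R^2$. Take $A_t=I$, $w_t=0$ and $x_0=(\zeta,0,0)$. The inputs $u_a$ and $u_b$ are added to the second and third blocks of the state. All other inputs have no effect. Set
$$y_{s'}=\zeta,\qquad y_s=u_a+v,$$
and let all other readings, except the constant one, be zero. Only the block $G_{sa}$ is nonzero, so the game has the given pattern.

Take $R_t^i=I$ throughout. The only state costs are the terminal costs $\|u_b-\Omega\zeta\|^2$ of agent 1 and $\|u_b-2\zeta\|^2$ of agent 2, where $\Omega$ is the rotation by a right angle. The constraints are
$$h_1:=\mathbb E\|u_b-\zeta\|^2\le\tfrac32,\qquad h_2:=\mathbb E\,u_a^2\le4,$$
and a mean-square bound of $4$ on every other input. Assumption 1 holds.

Suppose that a GNE exists. Inputs other than $u_a,u_b$ are costly and affect nothing, so they vanish. Their gains on $1,\zeta,y_s$ then vanish too, because these variables are linearly independent. So these inputs remain zero when $u_a$ or $u_b$ changes.

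*Agent 2.* Write $u_a=p^\top\zeta+\alpha$. Since $\mathcal J^2=2h_1+4$, agent 2 must minimize $h_1$, which also preserves feasibility. Therefore
$$u_b=q\,(y_s-\alpha),\qquad q=\frac{p}{1+\|p\|^2},\qquad h_1=1+\frac1{1+\|p\|^2}.$$
Feasibility forces $\|p\|\ge1$. The same formulas with $\|p\|^2=2$ and $\alpha=0$ show that the game is strictly feasible.

*Agent 1.* A deviation to $(p',\alpha')$ gives
$$h_1=\|q\|^2\big(\|p'\|^2+1+(\alpha'-\alpha)^2\big)-2q^\top p'+2,\qquad h_2=\|p'\|^2+\alpha'^2,$$
$$\mathcal J^1=h_1+h_2+2q^\top(I-\Omega)p' .$$
At $(p,\alpha)$ the constraint gradients are
$$\nabla h_1=\Big(\frac{-2p}{(1+\|p\|^2)^2},\,0\Big),\qquad \nabla h_2=2(p,\alpha).$$
The direction $d_0=(\Omega^\top p,0)$ is orthogonal to both, while $\nabla\mathcal J^1\cdot d_0=-2q^\top p<0$.

There is also a direction $d_1$ along which every active constraint has negative derivative. If $h_1$ is inactive, take $d_1=-(p,\alpha)$. If $h_1$ is active, then $\|p\|=1$, and we take $d_1=(p,-\alpha)$. This decreases $h_1$. If $h_2$ is active as well, then $\alpha^2=3$ and $\nabla h_2\cdot d_1=-4$.

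For small $\varepsilon>0$, a short step along $d_0+\varepsilon d_1$ is thus feasible and lowers $\mathcal J^1$. This contradicts the equilibrium property. $\blacksquare$

**Remark 1.** Part (a) uses only convexity and continuous differentiability of the costs. It allows non-Gaussian, correlated or degenerate noise. The set $\mathcal C$ may include covariance bounds, almost-sure convex constraints, or a conditional value-at-risk bound on the worst half-space violation over the horizon. No agent has to be able to enforce safety alone.

### B. Interior path algorithm

We now specialize to the state-feedback model of [1].

**Assumption 2.** Every agent observes $x_0,\dots,x_t$ at time $t$. The state $x_0$ is deterministic. The $w_t$ are independent, with mean zero and covariance $W_t\succ0$. The constraint is $\mathcal C=\{g\le0\}$, with $g$ as in (5).

This pattern is partially nested, and $\mathcal U$ consists of the inputs for which $u_t$ is affine in $w_0,\dots,w_{t-1}$. On $\mathcal U$ we have $\operatorname{Cov}(x_t)\succeq W_{t-1}$, so each $g_k$ is smooth there. We call the game *strictly feasible* if $g(z^\circ)<0$ for some $z^\circ\in\mathcal U$.

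A *memoryless* policy has the form
$$u_t=\theta_t\hat x_t,\qquad \hat x_0=1,\qquad \hat x_t=(1,x_t)\ \text{ for }t\ge1 .$$
Collect the coefficients in $\theta\in\mathbb R^d$, and let $\theta^i$ be those of agent $i$. We write $u(\theta)$, $g(\theta)$, $F(\theta)$ and so on for the corresponding quantities. Let $\Theta=\{\theta:g(\theta)\le0\}$ and $\Theta^\circ=\{\theta:g(\theta)<0\}$. Define the stacked policy gradient and the barrier by
$$V(\theta)=\big(\nabla_{\theta^1}\mathcal J^1,\dots,\nabla_{\theta^N}\mathcal J^N\big),\qquad \phi=-\sum_{k=1}^M\log(-g_k).$$

The set $\Theta$ need not be convex. The following lemma transfers first-order information from $\Theta$ to the convex set $\mathcal D$.

**Lemma 4.** Let Assumptions 1 and 2 hold.

(i) The set $\Theta$ is compact. For every $z\in\mathcal U$ there is a $\theta$ with $g(\theta)\le g(z)$.

(ii) There are linear maps $L_\theta:\mathcal U\to\mathbb R^d$, continuous in $\theta$, such that for all $z\in\mathcal U$,
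$$\langle F(\theta),z\rangle=V(\theta)^\top L_\theta z,\qquad \langle\nabla g_k(u(\theta)),z\rangle=\nabla_\theta g_k(\theta)^\top L_\theta z .$$

(iii) If the game is strictly feasible, $\phi$ has exactly one stationary point $\theta^c\in\Theta^\circ$, and $\nabla_\theta^2\phi(\theta^c)\succ0$. The input $u(\theta^c)$ minimizes the convex function $\phi$ on $\{z\in\mathcal U:g(z)<0\}$.

The proof is in Appendix B. Parts (i) and (ii) have single-agent precedents in the optimality of memoryless covariance steering [17] and in gradient domination for the linear quadratic regulator [18].

For $\omega\in\mathbb R^d$, consider the following homotopy, of the probability-one type introduced in [19]:
$$H(\theta,\tau)=(1-\tau)V(\theta)+\tau\nabla_\theta\phi(\theta)+\tau(1-\tau)\,\omega. \tag{8}$$
At $\tau=1$ all agents minimize the same barrier. Their own costs take over as $\tau$ decreases.

Let $\mathcal O\subseteq\Theta^\circ\times\mathbb R$ be the open set on which the Jacobian $DH$ has rank $d$. On $\mathcal O$, let $\nu(\theta,\tau)$ be the unit vector determined by
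$$DH\,\nu=0,\qquad \det\begin{bmatrix}DH\\ \nu^\top\end{bmatrix}<0.$$
This vector field is smooth.

> **Algorithm 1: Interior path feedback GNE algorithm**
>
> 1. **Initialize:** fix $\delta>0$, and draw $\omega$ from a distribution with a density.
> 2. **For** $m=1,2,\dots$
> 3. &emsp;Choose $(\theta,\tau)\in\mathcal O$ within distance $2^{-m}$ of $(\theta^c,1)$.
> 4. &emsp;**Repeat** $m2^m$ times:
> 5. &emsp;&emsp;If $\operatorname{gap}(\theta)\le\delta$, **return** $\theta$.
> 6. &emsp;&emsp;If $(\theta,\tau)+2^{-m}\nu(\theta,\tau)\in\mathcal O$, move to this point. Otherwise go to the next $m$.

Line 3 is a convex problem by Lemma 4(iii). Line 5 solves the second-order cone program (7), which certifies the output.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) If the game is feasible, it has a memoryless feedback GNE. The deviations in Definition 1 may use the whole state history.

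(b) Suppose that the game is strictly feasible. For almost every $\omega$, the zeros of $H$ in $\Theta^\circ\times(0,1]$ contain a smooth curve of finite length that starts at $(\theta^c,1)$ and converges to a point $(\theta^*,0)$. Along the curve, for $\tau<1$,
$$\operatorname{gap}(\theta)\le\frac{\tau}{1-\tau}\big(M+\rho\|\omega\|\big), \tag{9}$$
where $\rho$ depends only on the game. The limit $\theta^*$ is a feedback GNE with zero gap. It has a shared multiplier $\lambda^*\ge0$ satisfying
$$\nabla_{\theta^i}\big(\mathcal J^i+\lambda^{*\top}g\big)(\theta^*)=0\quad\forall i\in[N],\qquad \lambda^{*\top}g(\theta^*)=0. \tag{10}$$

(c) Under strict feasibility, with probability one, Algorithm 1 stops after finitely many steps and returns a feedback $\delta$-GNE. Every iterate satisfies $g<0$.

*Proof.* We prove (b) first.

*Step 1: a basic inequality.* By compactness,
$$\rho=\max\{\|L_\theta(z-u(\theta))\|:\theta\in\Theta,\ z\in\mathcal D\}$$
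is finite. Let $H(\theta,\tau)=0$ with $\theta\in\Theta^\circ$ and $\tau\in(0,1]$. Put $u=u(\theta)$ and take $z\in\mathcal D$. Multiplying (8) by $L_\theta(z-u)$ and applying Lemma 4(ii) gives
$$(1-\tau)\langle F(\theta),u-z\rangle\le\tau\sum_k\frac{\langle\nabla g_k(u),z-u\rangle}{|g_k(u)|}+\tau\rho\|\omega\| .$$
By convexity, $\langle\nabla g_k(u),z-u\rangle\le|g_k(u)|-|g_k(z)|$. Hence
$$(1-\tau)\langle F(\theta),u-z\rangle+\tau\sum_k\frac{|g_k(z)|}{|g_k(u)|}\le\tau\big(M+\rho\|\omega\|\big). \tag{11}$$
Dropping the sum proves (9).

Now take $z=z^\circ$. The first term of (11) is bounded on $\Theta$, so there is a constant $\Lambda$ such that
$$\tau/|g_k(\theta)|\le\Lambda\qquad\text{for all }k\text{ and all such zeros}. \tag{12}$$
In particular, for each $\tau_0>0$, the zeros with $\tau\in[\tau_0,1]$ form a compact subset of $\Theta^\circ\times[\tau_0,1]$.

*Step 2: the curve.* The parametric Sard theorem [19] states that if $0$ is a regular value of a smooth map jointly in its variables and a parameter, then it is a regular value for almost every fixed parameter. For $0<\tau<1$, the derivative $\partial H/\partial\omega=\tau(1-\tau)I$ is invertible. So for almost every $\omega$, the matrix $DH$ has rank $d$ at every zero with $0<\tau<1$.

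At $\tau=1$, Lemma 4(iii) gives exactly one zero, and near it the zero set is a smooth graph over $\tau$. The zero set in $\Theta^\circ\times(0,1]$ is therefore a one-dimensional manifold with exactly one boundary point. The component of that point is diffeomorphic to $[0,\infty)$, and it eventually leaves every compact subset of the zero set. By Step 1, $\tau\to0$ along it.

*Step 3: convergence.* The map $H$ is built from polynomials, quotients and square roots, so the curve is semialgebraic. The subset on which a given coordinate of its tangent vanishes is also semialgebraic, and thus has finitely many connected components [20, Ch. 2]. Each coordinate is therefore eventually monotone. Since the curve is bounded, it has finite length and converges to some $(\theta^*,0)$ with $\theta^*\in\Theta$.

The gap is continuous, so (9) gives $\operatorname{gap}(\theta^*)=0$. By Lemma 3, $\theta^*$ is a feedback GNE. By (12), the multipliers $\lambda_k=\tau/|g_k(\theta)|$ have a limit point $\lambda^*$ as $\tau\to0$. Passing to the limit in $H=0$ and in $\lambda_kg_k=-\tau$ gives (10).

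(c) At $(\theta^c,1)$ we have $\partial_\theta H\succ0$. By the Schur complement formula, the determinant that defines $\nu$ has there the sign of the $\tau$-component of $\nu$. So $\nu$ points toward decreasing $\tau$, and the curve, parametrized by arc length, is an integral curve of $\nu$.

Choose a compact initial arc that ends at a point with gap below $\delta/2$. The field $\nu$ is Lipschitz on a neighborhood of this arc in $\mathcal O$. Euler's method converges uniformly on the arc as the step size and the initial error tend to zero. For large $m$, round $m$ therefore follows the whole arc inside $\mathcal O$ and passes the test in line 5. All iterates lie in $\mathcal O$, so they satisfy $g<0$.

(a) Replace every $c_k$ by $c_k+1/n$. The relaxed games are strictly feasible. They satisfy Assumption 1 with a common bound, because a finite convex function on $\mathcal U$ with one nonempty bounded sublevel set has only bounded sublevel sets.

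Part (b) gives policies $\theta_{(n)}$ with zero gap in the relaxed games. In particular,
$$\langle F(\theta_{(n)}),u(\theta_{(n)})-z\rangle\le0\qquad\forall z\in\mathcal D.$$
They are bounded by Lemma 4(i) applied to the game with $n=1$. Any limit point is feasible and has zero gap in the original game. $\blacksquare$

In contrast with [1], Theorem 2 assumes nothing about duality against arbitrary opponents, and safety holds at every iteration. Nor does it require the penalized games to have unique equilibria, since the curve is allowed to turn back in $\tau$.

**Remark 2.** Under Assumption 2, a feasible policy with zero gap is also immune to every nonlinear causal deviation whose input $u'\in L^2$ satisfies $g(u')\le0$. To see this, project all signals orthogonally onto the affine functions of $\xi$. The projection commutes with (1) and with the other agents' policies. It preserves means, does not increase covariances, and preserves causality because the $w_t$ are independent. The projected input $z$ thus lies in $\mathcal D$ and satisfies $\mathcal J^i(z)\le\mathcal J^i(u')$. Moreover, $(I-KG)(z-u)$ is supported on the deviating agent $i$, so the proof of Lemma 3 applies to $z$.

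### C. Computational hardness

Call a game *decoupled* if $A_t$, $B_t$ and $W_t$ are block diagonal across agents and each cost depends only on the agent's own state and input. If deviations left the other agents' input signals unchanged, the convex program $\min_{\mathcal D}\sum_i\mathcal J^i$ would give an equilibrium of such a game. Feedback makes the problem hard.

**Theorem 3.** Consider decoupled Gaussian games with rational data, $N=T=2$ and $\kappa_k=2$, satisfying Assumptions 1 and 2.

(a) Computing a feedback $1$-GNE is PPAD-hard, even when a feasible policy is supplied.

(b) Computing a feasible memoryless policy with gap at most $1$ is PPAD-hard, even when a strictly feasible policy is supplied.

The proof is in Appendix C. It uses chance constraints to force each agent to track the other, so that a cost on the agent's own state encodes an arbitrary bimatrix payoff. By (b), no algorithm with the guarantee of Algorithm 1 runs in polynomial time unless every problem in PPAD can be solved in polynomial time.

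## IV. Case Studies

Two examples, both solvable by hand, show why the reformulation and the algorithm of [1] have to be replaced.

### A. A fixed covariance does not ensure safety

The proof of [1, Lemma 1] propagates the covariance by $\Sigma_{t+1}=A_t\Sigma_tA_t^\top+W_t$, which omits the feedback. Take one agent with state $(x^{(1)},x^{(2)})$ and
$$T=2,\quad x_0=0,\quad A_t=I,\quad B_t=(1,1)^\top,\quad W_t=\operatorname{diag}(24,1).$$
The cost is $\mathbb E[(x_2^{(1)})^2+u_0^2+u_1^2]$, and the constraint is $\mathbb P(x_2^{(2)}\le3)\ge\Psi(2)$.

With the fixed covariance, the constraint becomes $\mathbb E\,x_2^{(2)}+2\sqrt2\le3$. The unconstrained optimum $u_0=0$, $u_1=-x_1^{(1)}/2$ satisfies it strictly, and so solves the reformulated problem. Under this policy, however, $\operatorname{Var}(x_2^{(2)})=1+6+1=8$. The violation probability is $\Psi(-3/\sqrt8)\approx14.4\%$, whereas about $2.3\%$ is allowed.

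### B. Dual ascent can diverge

Take $T=1$, so that the covariance does not depend on the policy. Let
$$x_1^i=u^i+w^i,\qquad \mathcal J^i=\mathbb E\big[(x_1^i+4x_1^j)^2+(u^i)^2\big],\qquad\{i,j\}=\{1,2\}.$$
Choose the thresholds in (4) so that the constraints are
$$u^1-u^2+1\le0,\qquad |u^1|\le2,\qquad|u^2|\le2 .$$
The game is strictly feasible and satisfies Assumptions 1 and 2. The point $u=(-2,2)$ is a GNE with a shared multiplier.

Run [1, Algorithm 1] from $\lambda=0$ with any step size $\eta>0$. Let $\lambda_0$ be the multiplier of the first constraint. By symmetry, the bounds $u^1\le2$ and $u^2\ge-2$ keep a common multiplier $\lambda_+$, and the other two bounds keep a common multiplier $\lambda_-$. The unique equilibrium of the Lagrangian game is
$$u=(\sigma,-\sigma),\qquad \sigma=(\lambda_0+\lambda_+-\lambda_-)/4 .$$
By induction, $\sigma\ge0$, $\lambda_-=0$, and $\lambda_0$ grows by $\eta(2\sigma+1)\ge\eta$ in every iteration. The constraint violation tends to infinity, both for the iterates and for their averages.

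The same divergence occurs without the box constraints, in which case the strong Slater condition of [1] holds. The cause is that [1, Lemma 2] differentiates the dual function with the opponents' policies held fixed, although they vary with $\lambda$. A related observation appears in [15, Remark 1], which notes that the matrix mapping multipliers to constraint values is generally neither symmetric nor sign-definite.

### C. Limitations

Our equilibria concern affine policies and convex constraints. With separating half-spaces, the policies also satisfy the nonconvex collision constraint, but an agent might gain by passing its neighbor on the other side. Remark 2 covers nonlinear deviations that satisfy (5), which for such deviations is not equivalent to (4). The counterexample in Theorem 1(b) uses mean-square constraints, and we do not claim it for half-space chance constraints alone. Finally, Algorithm 1 is centralized, is analyzed in exact arithmetic, and has not been tested numerically.

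## V. Conclusion

For affine feedback and bounded convex shared constraints, feasibility implies the existence of an equilibrium when information is partially nested. Under perfect recall, no other pattern has this property. In state-feedback LQG games with nondegenerate noise and bounded, strictly feasible half-space chance constraints, a memoryless equilibrium is the limit of a path of safe policies. The computation is PPAD-hard even for decoupled robots. It remains open which natural classes of multi-robot problems admit polynomial-time algorithms.

## References

[1] K. Ren, G. Salizzoni, M. E. Gürsoy, and M. Kamgarpour, "Chance-constrained linear quadratic Gaussian games for multi-robot interaction under uncertainty," arXiv:2503.06776, 2025.

[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, 1965.

[3] S. S. Yadollahi, H. Kebriaei, and S. Soudjani, "Stochastic generalized dynamic games with coupled chance constraints," arXiv:2501.02279, 2025.

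[4] O. B. L. Neto, M. Mulas, and F. Corona, "SLS-BRD: A system-level approach to seeking generalised feedback Nash equilibria," arXiv:2404.03809, 2024.

[5] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1998.

[6] P. V. Reddy and G. Zaccour, "Feedback Nash equilibria in linear-quadratic difference games with constraints," *IEEE Trans. Autom. Control*, vol. 62, no. 2, 2017.

[7] F. Laine, D. Fridovich-Keil, C.-Y. Chiu, and C. Tomlin, "The computation of approximate generalized feedback Nash equilibria," *SIAM J. Optim.*, vol. 33, no. 1, 2023.

[8] E. Altman and A. Shwartz, "Constrained Markov games: Nash equilibria," in *Advances in Dynamic Games and Applications*. Birkhäuser, 2000.

[9] P. Jordan and M. Kamgarpour, "Nash equilibria in games with playerwise concave coupling constraints: Existence and computation," arXiv:2509.14032, 2025.

[10] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, no. 1, 1972.

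[11] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 51, no. 2, 2006.

[12] K. Okamoto, M. Goldshtein, and P. Tsiotras, "Optimal covariance control for stochastic systems under chance constraints," *IEEE Control Syst. Lett.*, vol. 2, no. 2, 2018.

[13] M. Colombino, R. S. Smith, and T. H. Summers, "Mutually quadratically invariant information structures in two-team stochastic dynamic games," arXiv:1607.05426, 2016.

[14] H. Zhong, Y. Shimizu, and J. Chen, "Chance-constrained iterative linear-quadratic stochastic games," *IEEE Robot. Autom. Lett.*, vol. 8, no. 1, 2023.

[15] K. Ren and M. Kamgarpour, "Inverse linear quadratic Gaussian games: Constrained setting and transferability," arXiv:2609.29321, 2026.

[16] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, vol. 115, 1966.

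[17] F. Liu, G. Rapakoulias, and P. Tsiotras, "Optimal covariance steering for discrete-time linear stochastic systems," arXiv:2211.00618, 2022.

[18] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[19] S.-N. Chow, J. Mallet-Paret, and J. A. Yorke, "Finding zeroes of maps: Homotopy methods that are constructive with probability one," *Math. Comp.*, vol. 32, 1978.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[21] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, vol. 56, no. 3, 2009.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* If $\xi$ is Gaussian, then $l_k^\top x_{t_k}$ is Gaussian under every affine policy. Its $(1-\epsilon_k)$-quantile is $g_k+c_k$, which proves (i). Part (ii) is Cantelli's inequality.

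For (iii), the standard deviation is a continuous seminorm on $L^2$, and $x$ is affine in $u$. So $g_k$ is continuous and convex. Since $\kappa_k>0$, two-sided constraints bound the mean and variance of every state coordinate. Then $B_tu_t=x_{t+1}-A_tx_t-w_t$ is bounded in $L^2$, and so is $u_t$. $\blacksquare$

*Lemma 2.* Let $K,K'\in\mathcal K$. A term $K_{bs}G_{sa}K'_{as'}$ can be nonzero only if $s\in\mathcal I_b$, $a\in\mathcal A_s$ and $s'\in\mathcal I_a$. By (2), this implies $s'\in\mathcal I_b$. Hence $KGK'\in\mathcal K$. The finite sum
$$(I-KG)^{-1}K=\sum_{j\ge0}(KG)^jK$$
therefore lies in $\mathcal K$, so $u(K)\in\mathcal U$.

Conversely, fix a linear right inverse $z\mapsto Y_z$ of the linear surjection $Y\mapsto Y\bar y$ from $\mathcal K$ to $\mathcal U$. Set $K_z=(I+Y_zG)^{-1}Y_z$. The same expansion shows that $K_z$ lies in $\mathcal K$ and is polynomial in $z$. Since $I-K_zG=(I+Y_zG)^{-1}$, we get $u(K_z)=Y_z\bar y=z$. $\blacksquare$

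### B. Proof of Lemma 4

Let $K_t$ be the part of $\theta_t$ that multiplies $x_t$, with $K_0=0$. For every input in $\mathcal U$, the matrix $X_t=\mathbb E[\hat x_t\hat x_t^\top]$ is positive definite, since $X_0=1$ and $\operatorname{Cov}(x_t)\succeq W_{t-1}$ for $t\ge1$.

(i) For a memoryless policy and $t\ge1$,
$$K_t=\operatorname{Cov}(u_t,x_t)\operatorname{Cov}(x_t)^{-1}.$$
For every $t$, the offset is $\mathbb E u_t-K_t\mathbb E x_t$. Hence $\theta\mapsto u(\theta)$ is injective, and the closed set $\Theta$ is bounded by Assumption 1.

Given $z\in\mathcal U$ with state $x$, use linear regression to write $z_t=\theta_t\hat x_t+e_t$ with $\mathbb E[e_t\hat x_t^\top]=0$. The state covariances under $z$ satisfy
$$\Sigma_{t+1}=(A_t+B_tK_t)\Sigma_t(A_t+B_tK_t)^\top+B_t\operatorname{Cov}(e_t)B_t^\top+W_t .$$
The memoryless policy $\theta$ gives the same means, and its covariances satisfy this recursion without the middle term. By induction they are no larger. Thus $g(\theta)\le g(z)$.

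(ii) Fix $\theta$, with policy matrix $K$ and trajectory $(x,u)$. For a direction $z\in\mathcal U$, let $\dot x$ be the resulting change of the state, so that $\dot x_0=0$ and $\dot x_{t+1}=A_t\dot x_t+B_tz_t$. Put $e=(I-KG)z$, that is, $e_t=z_t-K_t\dot x_t$. Define
$$(L_\theta z)_t=\mathbb E[e_t\hat x_t^\top]X_t^{-1}.$$
This is linear in $z$ and continuous in $\theta$.

Differentiating $u_t=\theta_t\hat x_t$ shows that the direction $z=Du(\theta)\dot\theta$ has $e_t=\dot\theta_t\hat x_t$. Therefore
$$L_\theta\,Du(\theta)=I. \tag{13}$$

Suppose that $L_\theta z=0$. We claim that $\dot x_t$ and $z_t$ are orthogonal to $\hat x_t$, componentwise in $L^2$, for all $t$. This is clear for $\dot x_0$. If it holds for $\dot x_t$, it holds for $z_t=K_t\dot x_t+e_t$. Then $\dot x_{t+1}$ is orthogonal to $\hat x_t$. It is also orthogonal to $w_t$, being affine in $w_0,\dots,w_{t-1}$. Since $\hat x_{t+1}$ is linear in $(\hat x_t,w_t)$, the claim follows by induction.

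The vector $(1,x_t,u_t)$ is linear in $\hat x_t$. So the first and second moments of $(x_t,u_t)$ have zero derivative in any direction $z$ with $L_\theta z=0$. Each of the functions $f=\mathcal J^i$ and $f=g_k$ depends only on these moments.

For a general $z\in\mathcal U$, apply this to $z-Du(\theta)L_\theta z$, which lies in $\ker L_\theta$ by (13). We obtain
$$\langle\nabla f(u),z\rangle=\nabla_\theta f(\theta)^\top L_\theta z. \tag{14}$$
This is the claim for $g_k$.

For $F$, note that $P_iz\in\mathcal U$ by causality, and that $(I-KG)P_iz=\Pi_ie$. So $L_\theta P_iz$ keeps the block of agent $i$ in $L_\theta z$ and sets the other blocks to zero. By (14),
$$\langle F(\theta),z\rangle=\sum_i\langle\nabla\mathcal J^i(u),P_iz\rangle=\sum_i(\nabla_\theta\mathcal J^i)^\top L_\theta P_iz=V(\theta)^\top L_\theta z .$$

(iii) By (i), $\Theta^\circ$ is nonempty and bounded. The barrier tends to infinity at its boundary, so a stationary point exists.

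Next, we show that $\phi$ has a positive definite Hessian as a function on $\{u\in\mathcal U:g(u)<0\}$. On $\mathcal U$,
$$g_k(u)=\mu_k(u)+\kappa_k\sqrt{l_k^\top W_{t_k-1}l_k+\|\ell_k(u)\|_{L^2}^2}-c_k .$$
Here $\mu_k(u)=\mathbb E[l_k^\top x_{t_k}]$, and $\ell_k(u)$ is the centered part of $l_k^\top(x_{t_k}-w_{t_k-1})$. Both are affine in $u$. The square root has a positive definite Hessian in $\ell_k$, because $l_k^\top W_{t_k-1}l_k>0$. Moreover,
$$\nabla^2\phi[z,z]=\sum_k\Big(\frac{\langle\nabla g_k,z\rangle^2}{g_k^2}+\frac{\nabla^2g_k[z,z]}{|g_k|}\Big).$$
If this vanishes, then every $\ell_k$, and hence every $\mu_k$, is constant along $z$. The whole line $u+\mathbb Rz$ is then feasible, so $z=0$ by Assumption 1.

By (ii), if $\theta$ is stationary, the derivative of $\phi$ at $u(\theta)$ vanishes on all of $\mathcal U$. Thus $u(\theta)$ is the unique minimizer of $\phi$, and $\theta$ is unique by injectivity. At this point the chain rule gives
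$$\nabla_\theta^2\phi[\dot\theta,\dot\theta]=\nabla^2\phi\big[Du\,\dot\theta,\,Du\,\dot\theta\big].$$
This is positive for $\dot\theta\ne0$, since $Du$ is injective by (13). $\blacksquare$

### C. Proof of Theorem 3

Consider a bimatrix game with rational matrices $S^1,S^2\in[0,1]^{n\times n}$, in which player $i$ receives $p^{i\top}S^ip^j$ for mixed strategies $p^1,p^2$ and $\{i,j\}=\{1,2\}$. It is PPAD-hard to find strategies from which neither player can gain more than $1/n$ [21]. By duplicating strategies, we may assume that $n$ is a perfect square.

Agent $i$ has state $(\pi^i,\chi^i)\in\mathbb R^{2n}$ and input in $\mathbb R^n$. Take $x_0=0$, $A_t=I$, $W_0=I$ and $W_1=\frac12I$. The input $u_0^i$ is added to $\pi^i$, and $u_1^i$ is added to $\chi^i$. The cost is
$$\mathcal J^i=\mathbb E\big[\|\pi_2^i-2nS^i\chi_2^i\|^2+\|u_0^i\|^2+\|u_1^i\|^2\big].$$
The game is decoupled. Impose (5), with $\kappa_k=2$, for the half-spaces
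$$-\pi^i_{1,m}\le2,\qquad \pm(\mathbf 1^\top\pi_1^i-1)\le2\sqrt n,\qquad \pm(\chi^i_{2,m}-\pi^j_{2,m})\le2,\qquad m\in[n].$$

(a) The first two families state that $p^i:=u_0^i$ lies in the probability simplex. With $e^i=\chi_1^i+u_1^i-\pi_1^j$, the third family reads
$$|\mathbb E e_m^i|+2\sqrt{1+\operatorname{Var}(e_m^i)}\le2 ,$$
which is equivalent to $e^i=0$ almost surely. Since $\operatorname{Cov}(x_1)=I$, the second-stage policy must be the function $u_1^i=\pi_1^j-\chi_1^i$.

Feasible policies thus correspond exactly to pairs of mixed strategies, and each agent may change its own mixed strategy freely. In particular, Assumption 1 holds. The covariances do not depend on $(p^1,p^2)$, and $\mathbb E\chi_2^i=\mathbb Eu_1^i=p^j$. Hence
$$\mathcal J^i=2\|p^i\|^2-4n\,p^{i\top}S^ip^j+(\text{terms independent of }p^i).$$
Since $0\le2\|p^i\|^2\le2$, at a feedback $\delta$-GNE each bimatrix player can gain at most $(\delta+2)/(4n)$. This is at most $1/n$ for $\delta\le2$, which proves (a).

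(b) Increase every threshold by $\beta\in(0,1]$. The policies above become strictly feasible. A policy $\theta$ that is feasible for the relaxed game satisfies
$$u^i_{0,m}\ge-\beta,\qquad|\mathbf 1^\top u_0^i-1|\le\beta,\qquad|\mathbb Ee_m^i|\le\beta,\qquad\operatorname{Var}(e_m^i)\le2\beta .$$
So Assumption 1 still holds. Project each $u_0^i$ onto the simplex and restore the exact second-stage policy. This gives, in polynomial time, a policy $\theta'$ that is feasible for $\beta=0$. Since $\operatorname{Cov}(x_1)=I$, we have $\|\theta-\theta'\|\le\operatorname{poly}(n)\sqrt\beta$.

Because $T=2$, the expression $\langle F(\theta),u(\theta)-z\rangle$ is a polynomial of bounded degree in $\theta$ and the coefficients of $z$. Its number of variables, its coefficients and its arguments are all bounded by $\operatorname{poly}(n)$. It is therefore $\operatorname{poly}(n)$-Lipschitz in $\theta$ on the relevant set. The original set $\mathcal D$ is contained in the relaxed one, so
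$$\operatorname{gap}_0(\theta')\le\operatorname{gap}_\beta(\theta)+\operatorname{poly}(n)\sqrt\beta ,$$
where the subscript indicates the relaxation.

Choose $\beta$ inverse polynomial in $n$ so that the last term is at most $1$. If $\operatorname{gap}_\beta(\theta)\le1$, then $\theta'$ is a feedback $2$-GNE of the original game by Lemma 3. By the computation in (a), it yields a $1/n$-approximate equilibrium of the bimatrix game. $\blacksquare$
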